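\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\1{\mathbf{1}}
\def\cA{\mathcal{A}}
\def\cG{\mathcal{G}}
\def\cK{\mathcal{K}}
\def\cM{\mathcal{M}}
\def\cR{\mathcal{R}}
\def\fe{f_\varepsilon}
\def\lb{\bar\ell_n}
\def\Re{\operatorname{Re}}
\def\Var{\operatorname{Var}}

\title{Faster rates and exact constants for supersmooth deconvolution under a moment condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deconvolution when the density and the noise are both supersmooth. For Gaussian-type noise and a density at least as smooth as the noise, a moment condition allows the rates computed by Lacour to be improved by a power of $\ln n$. No kernel estimator achieves this gain in integrated risk. We determine the minimax rates, extend them to $L^p$ losses, and find the exact constants when the density is smoother than the noise.

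\medskip
\noindent{\bf R\'esum\'e. Vitesses am\'elior\'ees et constantes exactes en d\'econvolution superr\'eguli\`ere sous une condition de moment.}
Pour un bruit de type gaussien et une densit\'e au moins aussi r\'eguli\`ere que lui, une condition de moment fait gagner une puissance de $\ln n$ sur les vitesses de Lacour. Nous d\'eterminons les vitesses minimax, y compris pour des pertes $L^p$, ainsi que les constantes exactes lorsque la densit\'e est plus r\'eguli\`ere que le bruit.
\end{abstract}

\section*{Version fran\c{c}aise abr\'eg\'ee}

On estime la densit\'e $g$ de $X$ \`a partir de $n$ copies de $X+\varepsilon$. Les transform\'ees de Fourier de $g$ et de la densit\'e du bruit d\'ecroissent comme $e^{-a|t|^r}$ et $e^{-b|t|^s}$. Lacour \cite{Lac} a explicit\'e les vitesses de deux estimateurs, dont l'un requiert $\int x^2g^2\le M$. Nous imposons plus g\'en\'eralement $\int|x|^{mq}g^q\le M$, avec $\kappa=m-1+1/q>0$.

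Notre estimateur utilise les fr\'equences situ\'ees au-del\`a de la coupure comme variables de contr\^ole. Les risques int\'egr\'e et ponctuel sont ainsi divis\'es par $(\ln n)^{\kappa(s-1)/r}$ si $r>s>1$, et par $(\ln n)^{\kappa a(s-1)/(s(a+b))}$ si $r=s>1$. Le th\'eor\`eme \ref{main} montre que ces gains sont optimaux et qu'il n'y en a pas dans les autres cas. Il traite aussi des pertes $L^p$. Pour $r>s>1$, le th\'eor\`eme \ref{sharp} donne les constantes exactes au moyen d'un probl\`eme extr\'emal dans un espace de Hardy. Sous un moment d'ordre deux, la constante du risque int\'egr\'e fait intervenir le premier z\'ero de la fonction de Bessel d'ordre z\'ero.

\section{Introduction}

The observations are
$$Y_j=X_j+\varepsilon_j,\qquad j=1,\dots,n,$$
where all the variables on the right are independent. The $X_j$ have the density $g$, which is to be estimated, and the $\varepsilon_j$ have a known density $\fe$.

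We keep the notation of \cite{Lac}; in particular $u^*(t)=\int e^{itx}u(x)dx$. Fix $a,b,r,s,L>0$, $\gamma,\delta\in\R$ and $\kappa\ge0$, and put
$$w(t)=(1+t^2)^{\delta/2}e^{a|t|^r},\qquad v(t)=(1+t^2)^{\gamma/2}e^{b|t|^s},\qquad \|u\|_w^2=\int|u^*|^2w^2 .$$
The assumptions on the noise are:
\begin{description}
\item[N1.] $k_0\le|\fe^*|\,v\le k_1$ on $\R$ for some $k_0,k_1>0$.
\item[N2.] $\P(|\varepsilon|>T)=O(T^{-\kappa})$ as $T\to\infty$.
\item[N3.] For some $t_0\ge1$, $\fe^*$ is smooth on $[t_0,\infty)$ and $|(\fe^*)^{(l)}(t)|\le C_l\,t^{l(s-1)}|\fe^*(t)|$ there, for every $l\ge1$.
\end{description}
They hold for Gaussian and logistic noise with any $\kappa$, and for symmetric stable noise of index $s$ with $\kappa\le s$.

Let $\cA=\cA_{\delta,r,a}(L)$ be the set of densities with $\|g\|_w^2\le L$, and let $\cG_0=\cA$. For $\kappa>0$ we fix $q\in[1,\infty)$, set $m=\kappa+1-1/q$, and define
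$$\cM(g)=\int|x|^{mq}g(x)^qdx,\qquad M_0=\inf_{g\in\cA}\cM(g),\qquad \cG_\kappa=\{g\in\cA:\ \cM(g)\le M\}.$$
We suppose $M>M_0$, the class being empty for $M<M_0$. For $q=1$ the constraint is $\E|X|^\kappa\le M$. For $q=2$ and $\kappa=1/2$ it is the condition $\int x^2g^2\le M$ under which the projection estimator is studied in \cite{CRT,Lac}.

Supersmooth noise leads to logarithmic rates over classes of finite smoothness \cite{CH,Fan}. Faster rates for supersmooth densities were obtained in \cite{PV,BT,CRT}, and Lacour \cite[Theorem 3.1]{Lac} made the integrated and pointwise rates explicit for all $r,s>0$. Butucea and Tsybakov \cite{BT} found the exact minimax risks on $\cA$ for $r<s\le2$ and $\delta=0$. The case $r=s=1$ is solved in a sequence model in \cite{Tsy}. For Gaussian mixtures observed with Gaussian noise, Kim and Sen \cite{KS} recently proved that the power of $n$ is optimal; their result does not identify the logarithmic factor. The uniform risk for supersmooth densities and ordinary smooth noise is treated in \cite{LN}.

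In \cite{CRT,Lac} the moment condition only serves to truncate a series. We show that it changes the minimax rate, and that this happens exactly when $r\ge s>1$. We also obtain rates for $L^p$ losses, on $\cA$ as well as on $\cG_\kappa$, and exact constants on $\cG_\kappa$ for $r>s>1$.

The constants in $\lesssim$ and $\asymp$ depend only on the fixed parameters and on $\fe$. The conjugate exponent of $p$ is $p'$.

\section{Estimators and preliminary results}

\subsection{Estimators}

Let $\bar g_\omega$ be the kernel estimator of \cite{BT,Lac} with bandwidth $1/\omega$. Its Fourier transform is $\1_{\{|t|\le\omega\}}\sum_je^{itY_j}/(n\fe^*(t))$. The following bounds come from \cite{BT}, in the form given in \cite[Proposition 2.1]{Lac}.

\begin{proposition}\label{known}
Under N1, for $g\in\cA$, $x_0\in\R$ and large $\omega$,
\begin{align*}
\E\|\bar g_\omega-g\|_2^2&\lesssim w(\omega)^{-2}+\omega^{1-s}v(\omega)^2/n,\\
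\E|\bar g_\omega(x_0)-g(x_0)|^2&\lesssim\omega^{1-r}w(\omega)^{-2}+\min(1,\omega^{1-s})\,\omega^{1-s}v(\omega)^2/n .
\end{align*}
\end{proposition}

The variance comes from frequencies within about $\omega^{1-s}$ of the cut-off. When $s>1$ this band shrinks. The empirical characteristic function just above $\omega$ then has almost zero mean and almost the same random error, so it can serve as a control variate.

Fix an integer $J\ge\kappa+2$ and a smooth function $\chi$ with values in $[0,1]$, equal to $0$ on $[0,t_0]$ and to $1$ on $[t_0+1,\infty)$. The \emph{reflected estimator} $\hat g_\omega$ is the real function whose Fourier transform vanishes outside $[-\omega,\omega]$ and satisfies
\begin{equation}\label{est}
\hat g_\omega^*(t)=\frac1{n\fe^*(t)}\sum_{j=1}^ne^{itY_j}\Big[1-\chi(t)+\chi(t)\big(1-e^{2i(\omega-t)Y_j}\big)^J\Big],\qquad 0\le t\le\omega .
\end{equation}
Expanding the power brings in the frequencies $\omega+(2l-1)(\omega-t)$, $1\le l\le J$. This use of several reflections is reminiscent of Hestenes' extension of smooth functions \cite{Hes}. The next result is proved in Section \ref{proofprop}.

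\begin{proposition}\label{new}
Under N1--N3, for $g\in\cG_\kappa$, large $\omega$, $2\le p\le\infty$ and $T\ge1$,
\begin{align}
\E\|\hat g_\omega-g\|_p^2&\lesssim\frac{\omega^{(1-r)(1-2/p)}}{w(\omega)^2}+\min(1,\omega^{1-s})^\kappa\,\frac{\omega^{(1-s)(2-2/p)}v(\omega)^2}{n},\label{global}\\
\E\int_{|x|>T}(\hat g_\omega-g)^2&\lesssim\frac1{w(\omega)^2}+\frac{\omega^{1-s}v(\omega)^2}{nT^\kappa}.\label{outer}
\end{align}
Assumption N3 is not needed for \eqref{global}.
\end{proposition}

\subsection{Rates of convergence}

For large real $N$, let $\omega(N)$ be the large solution of $\omega^{1-s}w(\omega)^2v(\omega)^2=N$, and put
$$R(N)=w(\omega(N))^{-2}=\omega(N)^{1-s}v(\omega(N))^2/N .$$
Set
$$\omega_n=\omega(n)\asymp(\ln n)^{1/\max(r,s)},\qquad \ell_n=bs\,\omega_n^{s-1},\qquad\lb=\max(1,\ell_n),\qquad\Delta_n=\omega_n^{1-\min(r,s)} .$$
Let $\theta$ be $0$, $a/(a+b)$ or $1$ according as $r<s$, $r=s$ or $r>s$. Differentiation gives, for some $c>0$,
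\begin{equation}\label{rv}
\frac{d\ln R}{d\ln N}=-\frac{ar\omega^r+O(1)}{ar\omega^r+bs\omega^s+O(1)}=-\theta+O((\ln N)^{-c}).
\end{equation}
Hence $R(N)\sim R(n)(N/n)^{-\theta}$ when $\ln(N/n)=O(\ln\ln n)$. Also, $R(N)$ and $1/(NR(N))$ tend to zero faster than any power of $1/\ln N$.

Proposition \ref{known} gives the integrated and pointwise rates
$$R_n=R(n),\qquad S_n=R_n\Delta_n\min(1,\ell_n)^\theta .$$
One takes $\omega=\omega_n$, except for the pointwise risk with $s<1$, where $\omega=\omega(n/\ell_n)$. These are the rates that \cite[Theorem 3.1]{Lac} expands in terms of $\ln n$. For instance, if $r=s$,
$$R_n\asymp n^{-a/(a+b)}(\ln n)^{-\xi},\qquad \xi=\frac{2\delta b+(s-2\gamma-1)a}{(a+b)s}.$$
For $r=s>1$, $S_n$ is slightly smaller than the pointwise rate displayed in \cite{Lac}, and we compare with $S_n$. Table \ref{tab} shows the further factor that we gain.

\begin{table}[!h]
\centering
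\renewcommand{\arraystretch}{1.7}
$\begin{array}{cccc}
\cline{2-4}
&\quad r<s\quad&\quad r=s\quad&\quad r>s\quad\\ \hline
\quad s\le1\quad&1&1&1\\ \hline
\quad s>1\quad&1&\quad(\ln n)^{-\frac{\kappa a(s-1)}{(a+b)s}}\quad&\quad(\ln n)^{-\frac{\kappa(s-1)}r}\quad\\ \hline
\end{array}$
\caption{Order of the minimax risk on $\cG_\kappa$, divided by $R_n$ (MISE) or by $S_n$ (MSE).}\label{tab}
\end{table}

Finally, let $T_n\ge1$ solve $T^{1+2\kappa}R(nT^\kappa)=1$. The left side is increasing by \eqref{rv}, and $R_n^{-1/(1+2\kappa)}\le T_n\le n$. If $r=s$, then $T_n\asymp R_n^{-1/(1+2\kappa-\kappa\theta)}$.

\section{Results}

Fix $x_0\in\R$. With infima taken over all estimators, define
$$\cR_p=\inf_{\hat g}\sup_{g\in\cG_\kappa}\E\|\hat g-g\|_p^2,\qquad \cR(x_0)=\inf_{\hat g}\sup_{g\in\cG_\kappa}\E|\hat g(x_0)-g(x_0)|^2 .$$

\begin{theorem}\label{main}
Let $r,s>0$ and $\kappa\ge0$, and assume N1--N3.
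\begin{itemize}
\item[(i)] The minimax MISE and MSE satisfy
$$\cR_2\asymp R_n\,\lb^{-\kappa\theta},\qquad\cR(x_0)\asymp S_n\,\lb^{-\kappa\theta}.$$
\item[(ii)] If $2<p\le\infty$ and $s\ge1$, then $\cR_p\asymp R_n\,\Delta_n^{1-2/p}\,\lb^{-\kappa\theta}$.
\item[(iii)] If $1\le p<2$ and $\eta=2/p-1$, then
$$\cR_p\asymp R_n\,\lb^{\,\eta-\kappa\theta}\quad\text{if }\eta<\kappa\theta,\qquad\qquad\cR_p\asymp T_n^{\,\eta-1-2\kappa}\quad\text{if }\eta>\kappa\theta .$$
If $\eta=\kappa\theta$, then $1\lesssim\cR_p/T_n^{\,\eta-1-2\kappa}\lesssim(\ln n)^2$.
\item[(iv)] For any deterministic kernels $\cK_n\in L^2$, the maximal MISE over $\cG_\kappa$ of the estimator $n^{-1}\sum_j\cK_n(\cdot-Y_j)$ is $\gtrsim R_n$.
\end{itemize}
\end{theorem}

For the exact constants we need one more assumption, satisfied by Gaussian noise and by symmetric stable noise of index $s>\kappa$:
\begin{description}
\item[N4.] $\P(|\varepsilon|>T)=o(T^{-\kappa})$ as $T\to\infty$, and $(\fe^*)'(t)/\fe^*(t)\sim-bs\,t^{s-1}$ as $t\to\infty$.
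\end{description}
Let $H^p$ be the Hardy space of the upper half-plane, with the $L^p(\R)$ norm of the boundary values.

\begin{theorem}\label{sharp}
Let $r>s>1$ and $\kappa>0$, and assume N1--N4. Put $V_n=(2\pi n\ell_n|\fe^*(\omega_n)|^2)^{-1}$, which is of order $R_n$. Then
$$\cR_2\sim C_{m,q}\,(M-M_0)^{1/q}\,\frac{V_n}{\ell_n^{\kappa}},\qquad\qquad\cR(x_0)\sim\Big(\frac{M-M_0}{4\pi}\Big)^{1/q}\frac{V_n}{\ell_n^{1+\kappa}},$$
where
$$C_{m,q}=\max\Big\{\int\frac{|F(x+i)|^2}{(1+x^2)^{m/2}}\,dx:\ \|F\|_{H^{2q}}\le1\Big\}\in(0,\infty).$$
For the constraint $\E X^2\le M$ we have $C_{2,1}=1/j_0^2$, where $j_0=2.4048\ldots$ is the first positive zero of the Bessel function of order zero.
\end{theorem}

Take for example standard Gaussian noise. Under the condition $\int x^2g^2\le M$ of \cite{Lac}, the minimax MISE for $r=2$ is of order $n^{-a/(a+b)}(\ln n)^{-\xi-a/(4(a+b))}$, with $b=1/2$. Under $\E X^2\le M$ and $r>2$,
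$$\cR_2\sim\frac{M-M_0}{2\pi j_0^2}\,\frac{e^{\omega_n^2}}{n\,\omega_n^3},$$
whereas the best kernel estimator has a risk of order $e^{\omega_n^2}/(n\omega_n)$.

The change of regime in (iii) is a supersmooth counterpart of the tail effects known in direct density estimation \cite{JL,GL}. We do not treat $p>2$ when $s<1$, the exact order when $\eta=\kappa\theta$, or the constants when $r=s$. Our estimators use the parameters of the class.

\section{Proof of Theorem \ref{main}}

H\"older's inequality gives $\P(|X|>T)\lesssim T^{-\kappa}$ on $\cG_\kappa$ for all $T>0$. By N2 the same holds for $Y$, and integration yields
\begin{equation}\label{tail}
\E\min(1,|Y|/T)^{2J}\lesssim T^{-\kappa},\qquad T>0 .
\end{equation}
We also use the Laplace estimates, valid for $c>0$, $\alpha\ge0$ and $\beta\in\R$,
\begin{equation}\label{laplace}
\int_1^\omega(\omega-t)^\alpha t^\beta v(t)^cdt\lesssim\omega^{\beta+(1-s)(1+\alpha)}v(\omega)^c,\qquad\int_\omega^\infty w^{-c}\lesssim\omega^{1-r}w(\omega)^{-c}.
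\end{equation}

\subsection{Proof of Proposition \ref{new}}\label{proofprop}

\noindent$\bullet$ \emph{Bias.} Put $t_l=\omega+(2l-1)(\omega-t)$ for $1\le l\le J$. For $0\le t\le\omega$,
$$\E\hat g_\omega^*(t)-g^*(t)=\chi(t)\sum_{l=1}^J(-1)^l\binom Jl\frac{\fe^*(t_l)}{\fe^*(t)}\,g^*(t_l).$$
Since $t_l\ge\omega\ge t$, the ratios are bounded by N1. The Hausdorff--Young and H\"older inequalities and \eqref{laplace} give
$$\|\E\hat g_\omega-g\|_p\lesssim\|g^*\1_{\{|t|>\omega\}}\|_{p'}\lesssim\omega^{(1-r)(1/2-1/p)}/w(\omega).$$
This accounts for the first terms of \eqref{global} and \eqref{outer}.

\medskip\noindent$\bullet$ \emph{Stochastic term in \eqref{global}.} Let $Z=\hat g_\omega^*-\E\hat g_\omega^*$. Since $|1-e^{2iuy}|\le2\min(1,|uy|)$, \eqref{tail} gives
$$n\,\E|Z(t)|^2\lesssim\1_{\{t\le t_0+1\}}+v(t)^2\min(1,\omega-t)^\kappa,\qquad0\le t\le\omega .$$
By the Hausdorff--Young and Minkowski inequalities,
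$$\E\|\hat g_\omega-\E\hat g_\omega\|_p^2\lesssim\Big(\int(\E|Z(t)|^2)^{p'/2}dt\Big)^{2/p'} .$$
Apply \eqref{laplace} with $c=p'$ and with $\alpha=0$ or $\alpha=\kappa p'/2$.

\medskip\noindent$\bullet$ \emph{Stochastic term in \eqref{outer}.} Write $\hat g_\omega(x)=n^{-1}\sum_j[K_0(x-Y_j)+\Re K_1(x,Y_j)]$, where $K_0^*(t)=(1-\chi(|t|))/\fe^*(t)$ and
$$K_1(x,y)=\frac1\pi\int e^{-itx}B_y(t)dt,\qquad B_y(t)=\1_{[0,\omega]}(t)\frac{\chi(t)}{\fe^*(t)}\,e^{ity}\big(1-e^{2i(\omega-t)y}\big)^J .$$

If $\kappa>0$, choose a non-integer $\kappa'\in(\kappa/2,\kappa)$. Then $\E|\varepsilon|^{\kappa'}<\infty$, so $\fe^*$ is of class $C^{\kappa'}$. Thus $K_0^*$ is compactly supported and $C^{\kappa'}$, and it lies in the Sobolev space of order $\kappa/2$. So $\int|x|^\kappa K_0^2<\infty$, which is also true for $\kappa=0$. Therefore
$$\E\int_{|x|>T}K_0(x-Y)^2dx\le\|K_0\|_2^2\,\P(|Y|>T/2)+\int_{|x|>T/2}K_0^2\lesssim T^{-\kappa}.$$

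The function $B_y$ vanishes to order $J$ at $\omega$, so it has $J$ weak derivatives in $L^2(\R)$. Let $0\le l\le J$. By N3, the $l$-th derivative of $\chi/\fe^*$ is $O(t^{l(s-1)}v(t))$. The $(J-l)$-th derivative of $e^{ity}(1-e^{2i(\omega-t)y})^J$ is $O(|y|^J(\omega-t)^l)$. Leibniz' rule and \eqref{laplace} give
$$\|B_y\|_2^2\lesssim\omega^{1-s}v(\omega)^2,\qquad\|B_y^{(J)}\|_2^2\lesssim|y|^{2J}\omega^{1-s}v(\omega)^2 .$$
By Plancherel's formula,
$$\int_{|x|>T}|K_1(x,y)|^2dx\lesssim\omega^{1-s}v(\omega)^2\min(1,|y|/T)^{2J},$$
and \eqref{tail} completes the proof. \hfill$\square$

\subsection{Upper bounds}

\noindent$\bullet$ \emph{Parts (i) and (ii).} Take $\omega=\omega(n\lb^{\,\kappa})$ in \eqref{global}. The right side is of order
$$R(n\lb^{\,\kappa})\big(\omega^{(1-r)(1-2/p)}+\omega^{(1-s)(1-2/p)}\big)\asymp R_n\lb^{-\kappa\theta}\Delta_n^{1-2/p}.$$
For $s\ge1$, the case $p=\infty$ also bounds the pointwise risk. For $s<1$, that bound is given by Proposition \ref{known}.

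\medskip\noindent$\bullet$ \emph{Part (iii).} We let the cut-off depend on $x$. Consider the numbers $T=2^l\lb$, $l\ge0$, and let $T'$ be the first of them which is at least $T_n$.

On $\{|x|\le\lb\}$ use $\hat g_{\omega(n\lb^\kappa)}$. On $\{T<|x|\le2T\}$, for $T<T'$, use $\hat g_{\omega(nT^\kappa)}$. Put $U(T)=T^\eta R(nT^\kappa)$. By H\"older's inequality and Proposition \ref{new}, the mean squared $L^p$ errors on these sets are $\lesssim U(\lb)$ and $\lesssim U(T)$ respectively.

On $\{|x|>T'\}$ use the $L^2$ projection of $\hat g_{\omega(nT'^\kappa)}$ onto the closed convex set $\{u:\|u\|_1\le CT'^{-\kappa}\}$. For large $C$ this set contains the restriction of $g$, so projecting does not increase the $L^2$ error. Since $\|u\|_p\le\|u\|_1^\eta\|u\|_2^{1-\eta}$, the mean squared $L^p$ error there is
$$\lesssim T'^{-2\kappa\eta}R(nT'^\kappa)^{1-\eta}\asymp T_n^{\,\eta-1-2\kappa}\asymp U(T').$$

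Hence $\cR_p^{1/2}\lesssim\sum_{T\le T'}U(T)^{1/2}$. By \eqref{rv}, $U(2T)/U(T)\to2^{\eta-\kappa\theta}$ uniformly in $T\ge1$. The sum is thus of the order of its first term if $\eta<\kappa\theta$, and of its last term if $\eta>\kappa\theta$.

If $\eta=\kappa\theta$, then $r\ge s$. There are $O(\ln n)$ terms, each $\lesssim U(T')^{1/2}$. Indeed, $NR(N)$ is increasing, which settles $r>s$, and $N^\theta R(N)\asymp(\ln N)^{-\xi}$ if $r=s$.

\subsection{Lower bounds}

Fix a density $h_0$ in the Schwartz class with compactly supported Fourier transform. After a dilation, $\|h_0\|_w^2<L$. For $\kappa=0$, put $g_0=h_0$. For $\kappa>0$, mixing a near-minimizer of $\cM$ with a small proportion of $h_0$ gives a density $g_0$ such that
\begin{equation}\label{g0}
\|g_0\|_w^2<L,\qquad\cM(g_0)<M,\qquad\text{with $\cM(g_0)$ as close to $M_0$ as we wish.}
\end{equation}
As in \cite{BT}, we perturb in a narrow band of frequencies. Here the perturbation is carried by a component of mass $T^{-\kappa}$ spread over a length $T$.

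\begin{lemma}\label{cube}
Let $N\to\infty$, $T\ge1$ and the integer $K\ge1$ depend on $n$. Put $\omega=\omega(N)$ and $\Delta=\omega^{1-\min(r,s)}$, and suppose that
$$\text{(a) }K\lesssim T\Delta,\qquad\text{(b) }R(N)\Delta T^{2+2\kappa}\lesssim K,\qquad\text{(c) }nT^{1+\kappa}\lesssim NK\omega^{s-1}.$$
Then $\cR_p\gtrsim R(N)(\Delta/K)^{1-2/p}$ for $1\le p\le\infty$. If $K=1$, then also $\cR(x_0)\gtrsim R(N)\Delta$.
\end{lemma}

\noindent\emph{Proof.} Let $\varphi$ be Meyer's scaling function. It is a real Schwartz function with orthonormal integer translates, and $\varphi^*\ge0$ equals $1$ on $[-2,2]$ and $0$ outside $[-5,5]$. Put $\tau=\omega-5\Delta$ if $r\ge s$, and $\tau=\omega+6\Delta$ if $r<s$. For $0\le k<K$ let
$$d_k(x)=\Delta(x-x_0)-k,\qquad\psi_k(x)=\sqrt{2\Delta}\,\varphi(d_k(x))\cos(\tau(x-x_0)).$$
Since $\Delta=o(\omega)$, the $\psi_k$ are orthonormal and have integral zero. On the support of $\psi_k^*$ we have $w\lesssim w(\omega)$.

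For every $\beta>0$,
\begin{equation}\label{loc}
|\psi_k(x)|+v(\omega)|\fe*\psi_k(x)|\lesssim\sqrt\Delta\,(1+|d_k(x)|)^{-\beta}.
\end{equation}
To see this, integrate by parts in
$$|\fe*\psi_k(x)|\le\sqrt\Delta\,\Big|\int\varphi^*(u)\fe^*(\tau+\Delta u)e^{-iud_k(x)}du\Big| .$$
By N3, the $l$-th derivative of $u\mapsto\fe^*(\tau+\Delta u)$ on $[-5,5]$ is $\lesssim(\Delta\omega^{s-1})^l/v(\tau-5\Delta)$. If $r\ge s$, then $\Delta\omega^{s-1}=1$ and $v(\tau-5\Delta)\asymp v(\omega)$. If $r<s$, then $\Delta\omega^{s-1}=\omega^{s-r}$ and $v(\tau-5\Delta)\ge v(\omega)\exp(c\,\omega^{s-r})$. In both cases the derivative is $\lesssim1/v(\omega)$, which proves \eqref{loc}.

Let $h$ be the convolution of $h_0$ with the density proportional to $(1+|x|)^{-J}$, so that $h\asymp(1+|x|)^{-J}$. Put $h_T=T^{-1-\kappa}h(\cdot/T)$. Then $\|h_T\|_w\lesssim1$ and $\fe*h_T\gtrsim h_T$. For $\kappa>0$, also $\cM(h_T)=\cM(h)<\infty$. For $\sigma\in\{-1,1\}^K$ define
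$$g_\sigma=(1-c_1T^{-\kappa})g_0+c_1h_T+\zeta\sum_k\sigma_k\psi_k,\qquad\zeta^2=c_2R(N)/K,$$
where first $c_1$ and then $c_2$ are chosen small.

By (a), $1+|x|/T\lesssim1+|d_k(x)|$. So \eqref{loc} and (b) give $\zeta\sum_k|\psi_k|\le c_1h_T/2$. Moreover $\|\zeta\sum_k\sigma_k\psi_k\|_w^2\lesssim K\zeta^2w(\omega)^2=c_2$. By \eqref{g0}, every $g_\sigma$ belongs to $\cG_\kappa$. Condition (c) has not been used so far.

If $\sigma$ and $\sigma'$ differ only at $k$, then \eqref{loc} and (c) give
$$\int\frac{(\fe*g_\sigma-\fe*g_{\sigma'})^2}{\fe*g_\sigma}\lesssim\zeta^2\int\frac{(\fe*\psi_k)^2}{h_T}\lesssim\frac{\zeta^2T^{1+\kappa}}{v(\omega)^2}=\frac{c_2\,T^{1+\kappa}}{NK\omega^{s-1}}\lesssim\frac{c_2}n .$$
The $\chi^2$ divergence between neighbouring laws of the sample is therefore bounded. Assouad's lemma \cite[Theorem 2.12]{book} then says that any estimator of $\sigma$ makes $\gtrsim K$ errors on average, for some $\sigma$. Thus $\max_\sigma\E\sum_k|\langle\hat g-g_\sigma,\psi_k\rangle|\gtrsim K\zeta$ for every $\hat g$. The bound on $\cR_p$ follows from
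$$\sum_k|\langle u,\psi_k\rangle|\le\|u\|_p\,\Big\|\sum_k|\psi_k|\Big\|_{p'}\lesssim\|u\|_p\,\sqrt\Delta\,(K/\Delta)^{1/p'} .$$
If $K=1$, the two densities differ at $x_0$ by $2\zeta\sqrt{2\Delta}\,\varphi(0)$, with $\varphi(0)>0$. This gives the bound on $\cR(x_0)$. \hfill$\square$

\medskip\noindent$\bullet$ \emph{The case $p\le2$.} For $\lb\le T\le T_n$, take $N=nT^\kappa$ and $K=\lceil T\Delta\rceil$. Then $\omega\asymp\omega_n$. Conditions (a) and (c) hold because $\Delta\ge\omega^{1-s}$, and (b) holds because $T\le T_n$. So $\cR_p\gtrsim T^{2/p-1}R(nT^\kappa)$. The choices $T=\lb$ and $T=T_n$ give the lower bounds for $\cR_2$ and in (iii).

\medskip\noindent$\bullet$ \emph{The case $p>2$ and the pointwise risk.} Take $K=1$, $T=\lb$ and $N=n\lb^{\,1+\kappa}/\ell_n$. The three conditions hold, and $R(N)\asymp R_n\lb^{-\kappa\theta}\min(1,\ell_n)^\theta$. This completes (i) and (ii).

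\medskip\noindent$\bullet$ \emph{Part (iv).} By (i), we may suppose $r\ge s>1$. Take the two densities $g_\pm\in\cG_\kappa$ constructed above with $N=n$, $K=1$ and $T=\lb$; conditions (a) and (b) hold. The MISE of the kernel estimator is
$$\frac1{2\pi}\int|1-\cK_n^*\fe^*|^2|g^*|^2+\frac1{2\pi n}\int|\cK_n^*|^2(1-|g^*\fe^*|^2).$$
On $I=[\tau-2\Delta,\tau+2\Delta]$ we have $|g_+^*-g_-^*|^2\asymp R_n/\Delta$. If $|1-\cK_n^*\fe^*|\ge1/2$ on half of $I$, the first term is $\gtrsim R_n$ for $g_+$ or for $g_-$. Otherwise $|\cK_n^*|\gtrsim v(\omega_n)$ on half of $I$, and the second term is $\gtrsim\Delta v(\omega_n)^2/n=R_n$. \hfill$\square$

\section{Proof of Theorem \ref{sharp}}

Write $\ell=\ell_n\to\infty$, $z=x+i$ and $P(y)=1/(\pi(1+y^2))$. Let $\nu$ be Lebesgue measure or the Dirac mass at $0$, and put
$$C_\nu=\sup\Big\{\int|F(z)|^2|z|^{-m}\nu(dx):\ \|F\|_{H^{2q}}\le1\Big\}.$$
We treat both risks together by proving
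\begin{equation}\label{goal}
\inf_{\hat g}\sup_{g\in\cG_\kappa}\int\E|\hat g(\ell x)-g(\ell x)|^2\nu(dx)\sim C_\nu(M-M_0)^{1/q}\,V_n\ell^{-1-\kappa}.
\end{equation}
This corresponds to $x_0=0$. For another $x_0$, translate the data. The weight $|x|$ in $\cM$ becomes $|x+x_0|$, which changes none of the limits below.

The reflections in \eqref{est} will be replaced by an optimal predictor built from an outer function, as in the Kolmogorov--Wiener theory \cite{DM}. We use the Paley--Wiener theorem, the inner--outer factorization, and Smirnov's theorem that a quotient of an $H^\infty$ or $H^2$ function by an outer function is in $H^p$ when its boundary values are in $L^p$; see \cite[Chapter II]{Gar}.

\subsection{The extremal function}

\begin{lemma}\label{ext}
The supremum $C_\nu$ is attained at an outer function $F$ of norm one, and for almost every real $y$,
\begin{equation}\label{EL}
C_\nu|F(y)|^{2q}=\int P(y-x)|F(z)|^2|z|^{-m}\nu(dx).
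\end{equation}
\end{lemma}

\noindent\emph{Proof.} The unit ball of $H^{2q}$ is compact for locally uniform convergence. By H\"older's inequality, the part $|x|>A$ of the integral is $O(A^{-\kappa})$ uniformly on this ball. So a maximizer exists, and it has norm one. We may replace it by its outer factor.

Let $\phi$ be real and bounded, and multiply $F$ by the outer function of boundary modulus $e^{t\phi/2}$. This gives
$$\int|F(z)|^2e^{t(P*\phi)(x)}|z|^{-m}\nu(dx)\le C_\nu\Big(\int|F|^{2q}e^{qt\phi}\Big)^{1/q},\qquad t\in\R,$$
with equality at $t=0$. The derivatives at $t=0$ agree for every $\phi$, which is \eqref{EL}. \hfill$\square$

\medskip
We define $|F|$ on $\R$ by \eqref{EL}, so it is continuous and positive. Since $P(y+y')\le(1+|y'|)^2P(y)$,
\begin{equation}\label{harnack}
|F(y+y')|\le(1+|y'|)\,|F(y)|,\qquad y,y'\in\R .
\end{equation}

For the Dirac mass, \eqref{EL} reads $|F|^{2q}=P$. Hence $|F(\cdot)|^q=\pi^{-1/2}|\cdot+i|^{-1}$ in the half-plane, and $C_\nu=|F(i)|^2=(4\pi)^{-1/q}$.

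For Lebesgue measure with $q=1$ and $m=2$, write the elements of $H^2$ as $(\phi')^*$, with $\phi'\in L^2(0,\infty)$ and $\phi(0)=0$. Plancherel's formula gives
$$C_{2,1}=\sup_\phi\ \int_0^\infty e^{-2u}|\phi|^2du\Big/\int_0^\infty|\phi'|^2du .$$
In the variable $\rho=e^{-u}$, this is the reciprocal of the radial Rayleigh quotient for the Dirichlet Laplacian on the unit disc. Therefore $C_{2,1}=1/j_0^2$.

\subsection{Upper bound}

Take $\omega=\omega(n\ell^{\kappa+1})$. Then $w(\omega)^{-2}=o(V_n\ell^{-\kappa})$ by \eqref{rv}. Also $0\le\omega-\omega_n\lesssim\omega_n^{1-r}\ln\omega_n=o(1/\ell)$, so $\fe^*(\omega)\sim\fe^*(\omega_n)$ by N4. For $u\ge0$ put
$$e_n(u)=\1_{\{u\le\ell\omega\}}\frac{\fe^*(\omega)}{\fe^*(\omega-u/\ell)}-e^{-u}.$$
By N4, $e_n\to0$ pointwise. By N1, $|e_n(u)|\lesssim(1+u)^{|\gamma|}e^{-u/s}$. Hence $\|e_n\|_2$ and $\int(1+u)^J|e_n|$ tend to zero.

\medskip\noindent$\bullet$ \emph{The estimator.} Fix $A\ge1$ and $\alpha\in(0,1)$. For $y$ in the upper half-plane, let
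$$E(y)=\Big(\frac{y}{(y+i\alpha)(1-i\alpha y)}\Big)^J,\qquad\Psi(y)=\frac{y^{m/2}E(y)}{F(y)},\qquad k_z(y)=\frac{\Psi(y)}{\Psi(z)(y-z)} .$$
The function $\Psi$ is outer. By \eqref{harnack} and $J>m/2+1$, its boundary modulus is continuous and $O(\min(1,|y|)^J)$. Thus $\Psi\in H^\infty$. For $|x|\le A$ define
\begin{align*}
Q_x(y)&=-ik_z(y)+\int_0^\infty e_n(u)e^{iu(x-y)}(1-e^{2iuy})^Jdu,\\
\tilde g(\ell x)&=\frac1{\pi\ell n}\sum_{j=1}^n\Re\frac{e^{i\omega(Y_j-\ell x)}Q_x(Y_j/\ell)}{\fe^*(\omega)} .
\end{align*}
Outside $[-A\ell,A\ell]$ put $\tilde g=\hat g_\omega$. By \eqref{outer}, this region contributes at most $(CA^{-\kappa}+o(1))V_n\ell^{-1-\kappa}$ to the risk in \eqref{goal}, with $C$ independent of $A$ and $\alpha$. The estimates that follow are uniform in $|x|\le A$ and $g\in\cG_\kappa$, with constants that may depend on $A$ and $\alpha$.

\medskip\noindent$\bullet$ \emph{Bias.} If $Q_x$ is replaced by
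$$Q_x^0(y)=\frac{-i}{y-z}+\int_0^\infty e_n(u)e^{iu(x-y)}du=\int_0^{\ell\omega}\frac{\fe^*(\omega)}{\fe^*(\omega-u/\ell)}\,e^{iu(x-y)}du,$$
then $\tilde g(\ell x)$ becomes $\bar g_\omega(\ell x)$. The bias of the latter is $\lesssim\omega^{(1-r)/2}/w(\omega)\lesssim\ell^{-1/2}/w(\omega)$.

The difference $G=Q_x-Q_x^0$ is bounded in $H^2$. Indeed, the pole at $z$ cancels, and the other terms contain only the frequencies $(2l-1)u\ge0$, $l\ge1$. Parseval's formula then gives
$$|\E\,e^{i\omega Y}G(Y/\ell)|\lesssim\ell^{1/2}\,\|g^*\fe^*\1_{\{t>\omega\}}\|_2\lesssim\frac{\ell^{1/2}}{v(\omega)w(\omega)} .$$
So the squared bias of $\tilde g(\ell x)$ is $\lesssim\ell^{-1}w(\omega)^{-2}=o(V_n\ell^{-1-\kappa})$.

\medskip\noindent$\bullet$ \emph{Variance.} The two terms of $Q_x(y)$ are bounded by $\min(1,|y|)^J$ times $O(1)$ and $o(1)$ respectively. By \eqref{tail}, their second moments at $y=Y/\ell$ are $O(\ell^{-\kappa})$ and $o(\ell^{-\kappa})$.

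Next, $k_z^2$ is the sum of its principal part at $z$ and a function bounded in $H^2$. Thus $k_z^2=\phi_z^*$, where $\|\phi_z\|_2\lesssim1$ and $|\phi_z(u)|\lesssim(1+|u|)e^u$ for $u<0$. Splitting the integral at $u=-\ell\omega$ and using N1, we get
$$\E\,e^{2i\omega Y}k_z(Y/\ell)^2=\int\phi_z(u)\,(g^*\fe^*)(2\omega+u/\ell)\,du=o(\ell^{-\kappa}).$$
Since $2(\Re Z)^2=|Z|^2+\Re Z^2$, it follows that
\begin{equation}\label{var}
\int_{|x|\le A}\Var\tilde g(\ell x)\,\nu(dx)\le\frac{V_n}\ell\big(\E D(Y/\ell)+o(\ell^{-\kappa})\big),
\end{equation}
where
$$D(y)=\frac1\pi\int_{|x|\le A}|k_z(y)|^2\nu(dx)=|\Psi(y)|^2\int_{|x|\le A}\frac{P(y-x)}{|\Psi(z)|^2}\,\nu(dx).$$
The function $D$ is continuous, tends to zero at infinity, and is $O(|y|^{2J})$. Let $\lambda=\max_{|x|\le A}|E(z)|^{-2}$. By \eqref{EL} and $|E|\le1$,
\begin{equation}\label{D}
D(y)\le\lambda\,C_\nu\,|y|^m|F(y)|^{2q-2}.
\end{equation}

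\medskip\noindent$\bullet$ \emph{Removing the noise.} Fix $\rho>0$. We claim that
\begin{equation}\label{XY}
\E D(Y/\ell)\le\E\big[D(X/\ell)\1_{\{|X|>\rho\ell\}}\big]+\big(C\rho^{2J-\kappa}+o(1)\big)\ell^{-\kappa}.
\end{equation}
Let $0<\rho'<\rho$. By N4, the event $|\varepsilon|>\rho'\ell$ has probability $o(\ell^{-\kappa})$, so we work on its complement. If $|X|\le\rho\ell$, then $|Y|\le2\rho\ell$, and \eqref{tail} bounds the contribution by $C\rho^{2J-\kappa}\ell^{-\kappa}$. The event $|X|>\rho\ell$ has probability $\lesssim(\rho\ell)^{-\kappa}$. On it, $|D(Y/\ell)-D(X/\ell)|$ is at most the modulus of continuity of $D$ at $\rho'$. As $\rho'$ is arbitrary, \eqref{XY} follows.

\medskip\noindent$\bullet$ \emph{Using the moment condition.} Uniformly on $\cG_\kappa$,
\begin{equation}\label{budget}
\int_{|x|>\rho\ell}|x|^{mq}g^q\le M-M_0+o(1).
\end{equation}
Indeed, a sequence $g_n\in\cG_\kappa$ is tight, uniformly bounded and uniformly Lipschitz. So every subsequence has a further subsequence converging pointwise, hence in $L^1$, to a density $g$. Fatou's lemma shows that $g\in\cA$, and that $\liminf\int_{|x|\le\rho\ell}|x|^{mq}g_n^q\ge\cM(g)\ge M_0$ along this subsequence.

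By \eqref{D}, \eqref{budget} and H\"older's inequality,
$$\E\big[D(X/\ell)\1_{\{|X|>\rho\ell\}}\big]\le\lambda\,C_\nu\,\ell^{-m+1-1/q}\,(M-M_0+o(1))^{1/q},$$
and $m-1+1/q=\kappa$. Insert this in \eqref{XY} and \eqref{var}. Now let $n\to\infty$, then $\rho\to0$, then $\alpha\to0$ (so that $\lambda\to1$), and finally $A\to\infty$. This proves the upper bound in \eqref{goal}.

\subsection{Lower bound}

Now $\omega=\omega_n$. Fix $0<M'<M-M_0$ and $\alpha\in(0,1)$. Choose $g_0$ as in \eqref{g0} with $\cM(g_0)+M'<M$. Put
$$\Phi(y)=M'^{1/(2q)}F(y)(y+i\alpha)^{-m/2},\qquad\mu=|\Phi|^2\ \text{ on }\R,\qquad\mu_n=\ell^{-1-\kappa}\mu(\cdot/\ell).$$
Then $\Phi$ is outer, $\mu$ is integrable by H\"older's inequality, and $\cM(\mu_n)=\cM(\mu)\le M'$. By \eqref{harnack}, $\mu(y+y')\le(1+|y'|/\alpha)^{m+2}\mu(y)$. Hence $\mu\gtrsim(1+|y|)^{-m-2}$, and dominated convergence gives, uniformly on $\R$,
\begin{equation}\label{conv}
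h_0*\mu_n=(1+o(1))\mu_n,\qquad\fe*\mu_n\ge(1-o(1))\mu_n .
\end{equation}

\medskip\noindent$\bullet$ \emph{A basis.} Consider the functions $\phi^*/\Phi$ with $\phi\in C_c^\infty(0,\infty)$. They belong to $H^2$ by Smirnov's theorem. Their closed span is invariant under multiplication by $e^{iuy}$, $u\ge0$. By the Beurling--Lax theorem \cite{Lax}, such a subspace equals $\Theta H^2$ for an inner function $\Theta$. Then $\Theta$ divides every $\phi^*$. As the $\phi^*$ are dense in $H^2$, $\Theta$ is constant.

So $H^2$ has an orthonormal basis $(\phi_l^*/\Phi)_{l\ge1}$ with $\phi_l\in C_c^\infty(0,\infty)$. The reproducing kernel of $H^2$ equals $1/(4\pi)$ at $(z,z)$, whence
\begin{equation}\label{rk}
\sum_{l\ge1}|\phi_l^*(z)|^2=\frac{|\Phi(z)|^2}{4\pi}.
\end{equation}

\medskip\noindent$\bullet$ \emph{A parametric family.} Fix an integer $d$ and $B>0$, and put $c_n^2=2/(n\ell^{2+\kappa})$. Let $\vartheta\in\mathbb C^d$ have real and imaginary parts in $[-B,B]$. Define
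$$\psi_\vartheta(x)=c_n\Re\sum_{l=1}^d\vartheta_l\int\frac{\phi_l(u)\,e^{-i(\omega-u/\ell)x}}{\fe^*(\omega-u/\ell)}\,du,\qquad g_\vartheta=\Big(1-\int\mu_n\Big)g_0+h_0*\mu_n+\psi_\vartheta .$$
We check that $g_\vartheta\in\cG_\kappa$ for large $n$, uniformly in $\vartheta$.

Integration by parts and N3 give $|\psi_\vartheta(x)|\lesssim c_nv(\omega)(1+|x|/\ell)^{-m-2}$. Since $c_nv(\omega)$ is smaller than any power of $1/\ell$, we have $\psi_\vartheta=o(\mu_n)$ uniformly. Also $\psi_\vartheta^*$ is supported in $\omega/2\le|t|\le\omega$. Hence $g_\vartheta$ is a density, and
$$\|\psi_\vartheta\|_w^2\lesssim\ell\,c_n^2v(\omega)^2w(\omega)^2\asymp\ell^{-\kappa},\qquad\|h_0*\mu_n\|_w\le\|h_0\|_w\int\mu_n\to0 .$$
So $g_\vartheta\in\cA$. Finally, $g_\vartheta\le g_0+(1+o(1))\mu_n$. The $L^q$ norm of $|x|^m\mu_n$ on $\{|x|\le\sqrt\ell\}$ tends to zero, and so does that of $|x|^mg_0$ on the complement. Therefore $\cM(g_\vartheta)\le\cM(g_0)+M'+o(1)<M$.

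\medskip\noindent$\bullet$ \emph{The information bound.} We have $\fe*\psi_\vartheta(y)=c_n\Re[e^{-i\omega y}\sum_l\vartheta_l\phi_l^*(y/\ell)]$. By \eqref{conv}, the Fisher information of the sample in a unit direction $\beta\in\mathbb C^d=\R^{2d}$ is at most
$$(1+o(1))\,nc_n^2\ell^{2+\kappa}\int\frac{\big(\Re[e^{-i\omega\ell y}\sum_l\beta_l\phi_l^*(y)]\big)^2}{\mu(y)}\,dy=1+o(1).$$
The equality uses orthonormality and the Riemann--Lebesgue lemma. It is uniform in $\beta$ and $\vartheta$.

Give the $2d$ real coordinates independent priors with density $B^{-1}\cos^2(\pi t/(2B))$ on $[-B,B]$, whose Fisher information is $\pi^2/B^2$. By the van Trees inequality \cite{vT}, any estimator of an affine function of $\vartheta$ with gradient $\nabla$ has Bayes quadratic risk at least $|\nabla|^2/(1+\pi^2/B^2+o(1))$.

For fixed $x$, apply this to $\vartheta\mapsto g_\vartheta(\ell x)$. By N4, $\fe^*(\omega)/\fe^*(\omega-u/\ell)\to e^{-u}$ locally uniformly, so
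$$|\nabla|^2=\frac{c_n^2}{|\fe^*(\omega)|^2}\Big(\sum_{l\le d}|\phi_l^*(z)|^2+o(1)\Big),\qquad\frac{c_n^2}{|\fe^*(\omega)|^2}=4\pi V_n\ell^{-1-\kappa}.$$
Integrate with respect to $\nu$, use Fatou's lemma, and let $B$ and $d$ tend to infinity. By \eqref{rk}, the left side of \eqref{goal}, divided by $V_n\ell^{-1-\kappa}$, has lower limit at least
$$\int|\Phi(z)|^2\nu(dx)=M'^{1/q}\int|F(z)|^2|z+i\alpha|^{-m}\nu(dx).$$
As $\alpha\to0$ and $M'\to M-M_0$, this tends to $C_\nu(M-M_0)^{1/q}$. This proves \eqref{goal} and the theorem. \hfill$\square$

\end{document}
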